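# Locality-Sensitive Hashing without Duplicates for $l_p$

Claude

*Autonomous unpublished manuscript*

## Abstract

The hash functions of Pacuk, Sankowski, Węgrzycki and Wygocki find every near neighbor of a query exactly once. Standard locality-sensitive hashing may find the same point polynomially many times. We determine the cost of avoiding such duplicates. For data-independent hashing of $n$ points in high-dimensional $l_p$, with $p\in[1,2]$ and any approximation factor $c>1$, we find the optimal trade-off between memory, query time and the number of duplicates. We show that:

- with memory $n^{1+\rho}$ and query time $n^{\rho}$, the optimal exponent without duplicates is $\rho=2c^p/(c^{2p}+1)$, against $1/c^p$ when duplicates are allowed,
- with neither duplicates nor false negatives, polynomially many buckets per point suffice in dimension $d$ only if $c=\Omega(\sqrt{d/\log n})$.

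Up to factors $n^{o(1)}$, an efficient algorithm without false negatives attains the whole trade-off. Its optimality follows from a sharp second-order differential inequality for pairs of subsets of the hypercube.

## 1 Introduction

In *near neighbor search* we preprocess $n$ points of $\mathbb R^d$ so that the points close to a query can be found quickly. Fix an approximation factor $c>1$. We call $x,y$ *close* if $\|x-y\|_p\le1$ and *far* if $\|x-y\|_p\ge c$, and we write $C=c^p$.

The main tool in high dimensions is *locality-sensitive hashing* (LSH) [14]. Every data point is stored in some buckets, and a query inspects some buckets. The following definition covers LSH, multi-probe hashing and locality-sensitive filters.

**Definition 1.** A *scheme* is a random pair of measurable maps $U,V$ from $\mathbb R^d$ to finite subsets of a countable set of buckets. A data point $x$ is stored in $U(x)$, and a query $y$ inspects $V(y)$. The two points *meet* $N(x,y)=|U(x)\cap V(y)|$ times. The scheme has:

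- *no false negatives* if $N(x,y)\ge1$ always holds for all close pairs,
- *no duplicates* if $N(x,y)\le1$ always holds for all pairs.

Pacuk et al. [19] gave two schemes without false negatives. One stores a point in $3^k$ buckets and inspects a single bucket. The other stores a point once and inspects $3^k$ buckets. Consequently, neither has duplicates, and this is why the size of the output enters their query time additively. Without duplicates one can also add up precomputed bucket totals, or join the buckets on separate machines, and never count a pair twice.

In contrast, standard LSH uses $n^\rho$ tables, and a point very near the query is found in almost all of them. We ask whether good exponents require this repetition.

**Definition 2.** Let $0\le\delta\le\min\{\rho_u,\rho_q\}$. The triple $(\rho_u,\rho_q,\delta)$ is *achievable* in dimension $d=d(n)$ if there are schemes such that, uniformly in $x,y$ as $n\to\infty$:

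- $\mathbb E|U(x)|\le n^{\rho_u+o(1)}$ and $\mathbb E|V(y)|\le n^{\rho_q+o(1)}$,
- $\mathbb E N(x,y)\le n^{\delta+o(1)}$ for all pairs,
- $\mathbb P[N(x,y)\ge1]\ge\frac12$ for close pairs,
- $n\cdot\mathbb E N(x,y)\le n^{\rho_q+o(1)}$ for far pairs.

The last condition says that the false positives fit into the query time. For $\delta=\min\{\rho_u,\rho_q\}$ the second condition follows from the first, so duplicates are unrestricted.

Our main result (Theorems 1 and 2) holds for $p\in[1,2]$ and $\omega(\log n)\le d\le n^{o(1)}$. A triple is achievable **if and only if**

$$
(C+1)^2\rho_q+(C-1)^2\rho_u+2(C^2-1)\sqrt{\delta(\rho_u+\rho_q-\delta)}\ \ge\ 4C. \tag{1}
$$

With unrestricted duplicates, (1) is the known curve [5, 10]

$$
(C+1)\sqrt{\rho_q}+(C-1)\sqrt{\rho_u}\ge2\sqrt C .
$$

For $\delta=0$ it is the straight segment between the two ends of that curve:

$$
(C+1)^2\rho_q+(C-1)^2\rho_u\ge4C .
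$$

This segment is attained with no duplicates at all (Theorem 3). So the best way to avoid duplicates is to concatenate a scheme that stores once with a scheme that inspects once. For example, take $l_2$, $c=2$ and $\rho_u=\rho_q$. The optimal exponent is $1/4$ with duplicates and $8/17$ without them.

Finally, the two guarantees of [19] are much more expensive together than apart. If there are no false negatives and no pair meets more than $D$ times, then $e^{\Omega(d/(c^2D))}$ buckets per point are needed (Theorem 4). This explains the restriction $c=\Omega(\sqrt d)$ in [19].

Our lower bounds concern schemes as in Definition 1, which are chosen independently of the data. They are not lower bounds for arbitrary data structures.

## 2 Related Work

### 2.1 Trade-offs in high dimensions

The exponent $1/C$ is due to Indyk and Motwani [14] for $l_1$ and to Andoni and Indyk [4] for $l_2$. O'Donnell, Wu and Zhou [18] proved it optimal for LSH, using log-convexity of noise stability. The curve above was attained with asymmetric filters by Andoni, Laarhoven, Razenshteyn and Waingarten [5] and by Christiani [10]. Both papers also prove lower bounds. None of these bounds involves the number of meetings.

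Ahle, Aumüller and Pagh [2] studied the cost of duplicates in reporting $t$ near neighbors. They reduced it from $O(tn^\rho)$ to $O(t(n/t)^\rho)$ by adapting the parameters to the query, and obtained further savings by multi-probing. We know of no earlier lower bound showing that duplicates are needed for the optimal exponents.

### 2.2 Hashing without false negatives

Pagh [20] removed false negatives in Hamming space. Pacuk et al. [19] did so in $l_p$ for $c=\Omega(\max\{\sqrt d,d^{1-1/p}\})$, and Wygocki [25] improved their exponents. The tightness argument in [19] applies to their own hash functions only.

Sankowski and Wygocki [22] reached a much smaller $c$ in $l_2$ by splitting the space into orthogonal subspaces. Ahle [1] and Wei [24] then matched the Monte Carlo exponents, in Hamming space and in $l_p$ respectively. These three constructions have duplicates. Our algorithm follows the plan of [1, 24]: build small filters by brute force, concatenate them, and enumerate a small family of projections. What we add to it is the choice of filters that controls $\delta$.

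Lower bounds for one-sided error in Hamming space are known for sketches [12] and for communication protocols [16]. Theorem 4 differs in allowing many buckets on both sides, so the scheme need not be a short protocol. Its proof is an analytic relative of the polynomial method for small error [7].

### 2.3 Rectangles in the hypercube

Chakrabarti and Regev [8] showed that the inner product cannot be too concentrated on a large product set. Lemma 2 below is a sharp variance bound in this spirit, valid at every correlation. Liu, Cuff and Verdú [17] and Hadar et al. [13] proved related information inequalities for interactive protocols. Conditioning on a prefix of one input and a suffix of the other is a standard device in information complexity [6].

## 3 Basic Construction

We start in Euclidean space $\mathbb R^m$. Fix $s,q\ge0$, not both zero, and put

$$
K=(\sqrt s+\sqrt q)^2,\qquad
\Gamma(s,q)=\frac{(C-1)^2(s+q)+2(C^2-1)\sqrt{sq}}{4C}.
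$$

Write $\Delta=\rho_u+\rho_q-\delta$. Both $\rho_u$ and $\rho_q$ lie in $[\delta,\Delta]$, and (1) is equivalent to

$$
1-\rho_q\le\Gamma(\delta,\Delta). \tag{2}
$$

Let $\varphi_x$ be the Gaussian density with mean $\sqrt{2K}\,x$ and identity covariance. The buckets are the points $(w,h)$ of a Poisson process of unit intensity on $\mathbb R^m\times(0,\infty)$. We set

$$
U(x)=\{(w,h):h\le e^s\varphi_x(w)\},\qquad V(y)=\{(w,h):h\le e^q\varphi_y(w)\}.
$$

This is a version of the Gaussian filters of [5, 10], written as correlated sampling [15]. We have $\mathbb E|U(x)|=e^s$ and $\mathbb E|V(y)|=e^q$. If $\tau=\|x-y\|_2^2$, then $N(x,y)$ is a Poisson variable with mean

$$
J(\tau)=\int\min\{e^s\varphi_x,e^q\varphi_y\}\le e^{\min\{s,q\}} .
$$

The next two observations are proved in Appendix A.

**Observation 1 (Upper bound on the number of meetings).** There is $\beta\in[0,K/4]$ such that $J(\tau)\le e^{-\Gamma(s,q)+\beta(C-\tau)}$ for all $\tau\ge0$.

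**Observation 2 (Lower bound on the number of meetings).** If $\tau\le1$, then $J(\tau)\ge e^{-\sqrt{2K}}$.

On a finite set, false negatives can be repaired one at a time.

**Lemma 1 (A table without false negatives).** Let $\mathcal G\subset\mathbb R^m$ have $M\ge3$ points, and let $R=\lceil e^{\sqrt{2K}}\ln M\rceil$. There is a scheme on $\mathcal G$ in which every pair with $\tau\le1$ always meets, and

$$
\mathbb E|U(x)|\le2Re^s,\qquad \mathbb E|V(y)|\le2Re^q,\qquad \mathbb EN(x,y)\le2RJ(\tau).
$$

Its table of values can be generated in expected time polynomial in $m$, $M$, $R$ and $e^{s+q}$.

*Proof.* Take the disjoint union of $R$ independent copies of the construction. A pair with $\tau\le1$ fails to meet with probability $e^{-RJ(\tau)}\le1/M$. For each ordered pair $(x,y)$ that fails, add a new bucket to $U(x)$ and $V(y)$. Each set gains at most one bucket in expectation. Only pairs with $\tau\le1$ gain a meeting, and for them $1\le RJ(\tau)$. This gives the three bounds.

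Only the Poisson points below one of the graphs of $e^{s+q}\varphi_x$, $x\in\mathcal G$, matter. To generate them, sample below each graph in turn and discard the points lying below an earlier graph. ∎

In Section 4 we concatenate such tables. In some of them $(s,q)$ is proportional to $(\delta,\Delta)$, and in the others to $(\Delta,\delta)$. This achieves (2). First we show that no scheme does better.

### 3.1 Tightness of bounds

For $\sigma\in\mathbb R$, consider the distribution on pairs $x,y\in\{-1,1\}^d$ given by

$$
P_\sigma(x,y)=\frac{e^{\sigma\langle x,y\rangle}}{(4\cosh\sigma)^d}.
$$

Both marginals are the uniform measure $\mu$. The coordinates of $x$ and $y$ differ independently with probability $1/(1+e^{2\sigma})$, so their correlation is $\alpha=\tanh\sigma$. The pairs that meet in a given bucket form a rectangle $A\times B$. We will show that its probability cannot fall too quickly on both sides of a given $\sigma$.

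Fix $\sigma$. For a law $\nu$ of a pair $X,Y\in\{-1,1\}^j$, define

$$
\mathcal I(\nu)=2j\ln(2\cosh\sigma)-2\sigma\,\mathbb E\langle X,Y\rangle-H(X\mid Y)-H(Y\mid X),
$$

where $H$ is entropy with natural logarithms. For $j=1$, define also

$$
v(\nu)=\frac{16}{\sum_{x,y}1/\nu(x,y)},
$$

with $v(\nu)=0$ if $\nu$ vanishes somewhere.

**Observation 3 (One coordinate).** Suppose that a law $\nu$ on $\{-1,1\}^2$ is proportional to $f(x)g(y)e^{\sigma xy}$ for some $f,g\ge0$. Then

$$
1-\alpha^2-v(\nu)\le2\,\mathcal I(\nu).
$$

The proof is a comparison of power series, given in Appendix B.

**Lemma 2 (Second-order inequality for rectangles).** For nonempty $A,B\subseteq\{-1,1\}^d$, let

$$
G(\sigma)=\ln\frac{\sqrt{\mu(A)\mu(B)}}{P_\sigma(A\times B)} .
$$

Then $G''(\sigma)\le4G(\sigma)$ for every $\sigma\in\mathbb R$.

*Proof.* Let $(X,Y)$ have the law $\nu=P_\sigma(\,\cdot\mid A\times B)$, and let $W=\langle X,Y\rangle$. Differentiating twice gives

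$$
G''(\sigma)=d(1-\alpha^2)-\operatorname{Var}W. \tag{3}
$$

Put $Z_i=(X_{<i},Y_{>i})$, and let $\nu_i$ be the conditional law of $(X_i,Y_i)$ given $Z_i$. Given $Z_i$, the law of all remaining coordinates is proportional to

$$
\Big[\mathbf 1_A(x)\,e^{\sigma\langle x_{>i},y_{>i}\rangle}\Big]\cdot e^{\sigma x_iy_i}\cdot\Big[\mathbf 1_B(y)\,e^{\sigma\langle x_{<i},y_{<i}\rangle}\Big].
$$

Among these coordinates, the first bracket involves only $x_{\ge i}$, and the second only $y_{\le i}$. Hence:

- $\nu_i$ has the form required in Observation 3,
- the law of $X_i$ given $(X_{<i},Y)$ is $\nu_i(\,\cdot\mid Y_i)$,
- the law of $Y_i$ given $(X,Y_{>i})$ is $\nu_i(\,\cdot\mid X_i)$.

We first bound the variance. Define

$$
\phi_i=\frac{v(\nu_i)}4\cdot\frac{X_iY_i}{\nu_i(X_i,Y_i)} .
$$

If $\nu_i$ vanishes somewhere, then $\phi_i=0$. Otherwise, averaging $\phi_i$ against $\nu_i(\,\cdot\mid Y_i)$ gives a multiple of $\sum_{x=\pm1}x=0$, and the same holds with the roles exchanged. Therefore

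$$
\mathbb E[\phi_i\mid X_{<i},Y]=\mathbb E[\phi_i\mid X,Y_{>i}]=0 .
$$

For $j<i$, both $\phi_j$ and $X_jY_j$ are functions of $(X_{<i},Y)$. For $j>i$, both are functions of $(X,Y_{>i})$. So $\phi_i$ is orthogonal to $\phi_j$ and to $X_jY_j$ whenever $j\ne i$. Directly from the definitions,

$$
\mathbb E[\phi_iX_iY_i\mid Z_i]=\mathbb E[\phi_i^2\mid Z_i]=v(\nu_i).
$$

Thus $\Phi=\sum_i\phi_i$ has mean zero, and $\mathbb E[\Phi W]=\mathbb E[\Phi^2]=\sum_i\mathbb E\,v(\nu_i)$. By Cauchy–Schwarz,

$$
\operatorname{Var}W\ge\sum_i\mathbb E\,v(\nu_i). \tag{4}
$$

Next we bound the entropies. The chain rule, applied forwards to $X$ and backwards to $Y$, gives

$$
H(X\mid Y)\le\sum_iH(X_i\mid Y_i,Z_i),\qquad H(Y\mid X)\le\sum_iH(Y_i\mid X_i,Z_i).
$$

Hence $\sum_i\mathbb E\,\mathcal I(\nu_i)\le\mathcal I(\nu)$. From the formula for $\nu$,

$$
H(X,Y)=\ln P_\sigma(A\times B)+d\ln(4\cosh\sigma)-\sigma\,\mathbb EW .
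$$

Substitute this into $H(X\mid Y)+H(Y\mid X)=2H(X,Y)-H(X)-H(Y)$. Since $H(X)\le\ln|A|$ and $H(Y)\le\ln|B|$, we get

$$
\mathcal I(\nu)=H(X)+H(Y)-2d\ln2-2\ln P_\sigma(A\times B)\le2G(\sigma).
$$

Finally, by (3), (4) and Observation 3,

$$
G''(\sigma)\le\sum_i\mathbb E\big[1-\alpha^2-v(\nu_i)\big]\le2\sum_i\mathbb E\,\mathcal I(\nu_i)\le4G(\sigma).\qquad∎
$$

**Lemma 3 (Three correlations).** Let $\sigma_0<\sigma_1<\sigma_2$. Put $\theta=2(\sigma_1-\sigma_0)$, $\theta'=2(\sigma_2-\sigma_1)$ and

$$
w_0=\frac{\sinh\theta'}{\sinh(\theta+\theta')},\qquad w_2=\frac{\sinh\theta}{\sinh(\theta+\theta')} .
$$

Consider a scheme on $\{-1,1\}^d$ with $\mathbb E|U(x)|\le S$ and $\mathbb E|V(y)|\le Q$. Let $F(\sigma)$ be the expected number of meetings of an independent pair drawn from $P_\sigma$. Then

$$
F(\sigma_1)\le F(\sigma_0)^{w_0}\,F(\sigma_2)^{w_2}\,\big(\sqrt{SQ}\big)^{1-w_0-w_2}.
$$

*Proof.* Fix a nonempty rectangle. Let $g$ solve $g''=4g$ and agree with $G$ at $\sigma_0$ and $\sigma_2$. At a negative interior minimum of $G-g$, Lemma 2 would give $(G-g)''\le4(G-g)<0$, which is impossible. Hence

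$$
G(\sigma_1)\ge g(\sigma_1)=w_0G(\sigma_0)+w_2G(\sigma_2).
$$

Equivalently,

$$
P_{\sigma_1}(A\times B)\le P_{\sigma_0}(A\times B)^{w_0}\,P_{\sigma_2}(A\times B)^{w_2}\,\sqrt{\mu(A)\mu(B)}^{\;1-w_0-w_2}.
$$

Apply this to $A_u=\{x:u\in U(x)\}$ and $B_u=\{y:u\in V(y)\}$, sum over the buckets $u$, and take the expectation. Since $w_0+w_2<1$, Hölder's inequality applies. By Cauchy–Schwarz, $\mathbb E\sum_u\sqrt{\mu(A_u)\mu(B_u)}\le\sqrt{SQ}$, which completes the proof. ∎

The three correlations will describe far pairs, barely close pairs and much closer pairs. The bound on duplicates is used only for the last kind.

**Theorem 1.** Let $p\in[1,\infty)$, $c>1$ and $d=\omega(\log n)$. Every achievable triple satisfies (1).

*Proof.* Fix $\theta'>0$ and a small $\eta>0$. Scale the hypercube so that Hamming distance $(1+\eta)\eta d$ corresponds to $\|x-y\|_p^p=1$. Choose $\sigma_1$ so that coordinates differ with probability $\eta$, and $\sigma_0$ so that they differ with probability $(1+\eta)^2C\eta$. Put $\sigma_2=\sigma_1+\theta'/2$.

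By the Chernoff bound, a pair from $P_{\sigma_1}$ is close and a pair from $P_{\sigma_0}$ is far, except with probability $e^{-\Omega(d)}=n^{-\omega(1)}$. Hence, for large $n$,

$$
F(\sigma_1)\ge\tfrac13,\qquad F(\sigma_0)\le n^{\rho_q-1+o(1)},\qquad F(\sigma_2)\le n^{\delta+o(1)} .
$$

Letting $n\to\infty$ in Lemma 3 gives

$$
w_0(1-\rho_q)\le w_2\delta+(1-w_0-w_2)\frac{\delta+\Delta}2 .
$$

Divide by $w_0$ and put $T=\tanh(\theta'/2)$. The inequality becomes

$$
1-\rho_q\le\frac{\delta+\Delta}2(\cosh\theta-1)+\frac{\delta+\Delta T^2}{2T}\,\sinh\theta .
$$

Here $T\in(0,1)$ is arbitrary. Since $\delta\le\Delta$, the infimum of the last fraction is $\sqrt{\delta\Delta}$. As $\eta\to0$ we have $e^\theta\to C$, so

$$
\cosh\theta-1\to\frac{(C-1)^2}{2C},\qquad \sinh\theta\to\frac{C^2-1}{2C}.
$$

This is (2). ∎

## 4 The algorithm

We now turn the tables of Lemma 1 into a scheme on all of $l_p^d$. We work in the real RAM model with rounding and with sampling from standard distributions. The reduction to finite sets uses shifted grids, as in Chan [9].

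**Observation 4 (Rounding).** For $j=0,\dots,m$, partition $\mathbb R^m$ into half-open cubes of side $2(m+1)$, with a corner at $(2j,\dots,2j)$. Let $\tilde x$ be the position of $x$ within its cube, with each coordinate rounded down to a multiple of $\gamma/m$.

- If $\|x-y\|_\infty\le2$, then $x$ and $y$ share a cube in at least one partition.
- If they share a cube, then $\|\tilde x-\tilde y\|_p$ and $\|x-y\|_p$ differ by at most $\gamma$.

*Proof.* A half-open interval of length at most $2$ contains at most one even integer. So each coordinate separates the pair in at most one of the $m+1$ partitions. Rounding changes each coordinate of $x-y$ by at most $\gamma/m$. ∎

**Theorem 2.** Let $p\in[1,2]$, $c>1$ and $d=n^{o(1)}$. Every triple satisfying (1) is achieved by a scheme without false negatives. It yields a data structure that reports all close points and no far points, with:

- Expected preprocessing time: $n^{1+\rho_u+o(1)}$,
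- Expected memory usage: $n^{1+\rho_u+o(1)}$,
- Expected query time: $n^{\rho_q+o(1)}+t\,n^{\delta+o(1)}$.

Here $t$ is the number of data points within distance $c$ of the query.

*Proof.* Assume that $n$ is large, and put

$$
L=\ln n,\qquad k=\lceil L^{1/2}\rceil,\qquad m=\lceil L^{3/4}\rceil,\qquad\gamma=L^{-1/10}.
$$

A point is processed in three steps.

*Step 1: from $l_p$ to $l_2$.* Apply Observation 4 in $\mathbb R^d$, with each of its partitions. Every coordinate of $\tilde x$ lies in a fixed set of $O(d^2/\gamma)$ reals. By Schoenberg's theorem [23], any finite set of reals with the metric $|a-b|^{p/2}$ embeds isometrically in Euclidean space. The embedding is found by factoring a Gram matrix. Applying it to each coordinate gives $x'\in\mathbb R^{d'}$, where $d'=O(d^3/\gamma)$ and

$$
\|x'-y'\|_2^2=\|\tilde x-\tilde y\|_p^p .
$$

*Step 2: projections.* We use matrices $A_1,\dots,A_k$ of size $m\times d'$ with entries $\pm1/\sqrt m$. Each sign is a product of two signs. The first is fully random and is drawn once. The second comes from a 4-wise independent family with $\operatorname{poly}(kmd')$ seeds [3], and we enumerate all the seeds. For any fixed seed, the entries are independent and uniform.

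*Step 3: tables.* Apply Observation 4 to each $A_ix'\in\mathbb R^m$, with each of its partitions, and divide the rounded position by $1+4\gamma$. The result lies in a fixed set $\mathcal G$ of size $O(m^2/\gamma)^m=n^{o(1)}$. For each block $i\le k$, generate an independent table on $\mathcal G$ by Lemma 1.

To set the parameters of the tables, choose $\xi\in[0,1]$ with $\rho_u=\xi\delta+(1-\xi)\Delta$. Then $\rho_q=\xi\Delta+(1-\xi)\delta$. The first $\lfloor\xi k\rfloor$ blocks use $(s,q)=(\delta L/k,\ \Delta L/k)$. The other blocks use the reversed pair.

A bucket of the final scheme records the partition and the cube from Step 1, and the seed from Step 2. For each block it also records a partition, a cube and a bucket of that block's table. The sets $U(x)$ and $V(x)$ consist of all combinations produced by $x$, using the maps $U$ and $V$ of the tables respectively.

*No false negatives.* A close pair shares a cube in some partition of Step 1. There $z=x'-y'$ satisfies $\|z\|_2\le1+\gamma$. Fix the fully random signs arbitrarily. Over a uniform seed, $\|A_iz\|_2^2$ has mean $\|z\|_2^2$ and variance at most $2\|z\|_2^4/m$.

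By Chebyshev's inequality, all but a fraction $2k/(m\gamma^2)=o(1)$ of the seeds satisfy $\|A_iz\|_2^2\le(1+\gamma)\|z\|_2^2$ for every $i$. Take such a seed. Then $\|A_iz\|_2\le1+3\gamma$, so in each block some partition keeps the pair in one cube. The two resulting points of $\mathcal G$ are at distance at most $1$, so they meet in the table.

*Number of buckets and duplicates.* There are $\operatorname{poly}(dL)\,(m+1)^k=n^{o(1)}$ choices of partitions and seed. Since $K=O(L^{1/2})$, we also have $(2R)^k=e^{O(L^{3/4})}=n^{o(1)}$. Multiplying the bounds of Lemma 1 over the blocks gives

$$
\mathbb E|U(x)|\le n^{\rho_u+o(1)},\qquad\mathbb E|V(y)|\le n^{\rho_q+o(1)}.
$$

Every block has $J\le e^{\delta L/k}$, so $\mathbb EN(x,y)\le n^{\delta+o(1)}$.

*False positives.* Fix a far pair and one choice of partitions and seed. The pair can meet only if it shares all the cubes. We may therefore assume that $z=x'-y'$ satisfies $\|z\|_2^2\ge(c-\gamma)^p$. Let $\hat z$ be the positive multiple of $z$ with

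$$
\|\hat z\|_2^2=C':=\frac{(1-\gamma)(c-\gamma)^p}{(1+4\gamma)^2}=C-O(\gamma).
$$

For $a\ge0$ we have $\max\{a-\gamma,0\}^2\ge(1-\gamma)a^2-\gamma$. So if the pair shares a cube in block $i$, its squared distance in $\mathcal G$ is at least $\|A_i\hat z\|_2^2-\gamma$.

A uniform sign vector $r$ satisfies $\mathbb E\langle r,\hat z\rangle^2=C'$ and $\mathbb E\langle r,\hat z\rangle^4\le3C^2$. Using $e^{-a}\le1-a+a^2/2$ on each row of $A_i$, we get

$$
\mathbb E\,e^{-\beta\|A_i\hat z\|_2^2}\le\exp\Big(-\beta C'+\frac{3\beta^2C^2}{2m}\Big).
$$

In Observation 1 we have $\beta=O(L/k)$ and $\Gamma(s,q)=\Gamma(\delta,\Delta)L/k$. The blocks are independent. Multiplying over them and summing over the choices gives

$$
\mathbb EN(x,y)\le n^{o(1)}\exp\Big(-\Gamma(\delta,\Delta)L+O(\gamma L)+O\Big(\frac{L^2}{km}\Big)\Big)\le n^{\rho_q-1+o(1)},
$$

where the last step is (2).

*Complexity.* The tables take expected time $n^{o(1)}$ to generate. The sets $U(x)$ and $V(y)$ can then be listed in time $n^{o(1)}$ plus $n^{o(1)}$ per bucket. We keep the nonempty buckets in a hash table. A query computes the distance to every point it meets and reports those that are not far. The stated bounds follow. ∎

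### 4.1 No duplicates

For $\delta=0$, Theorem 2 still allows $n^{o(1)}$ meetings per pair. We can reduce this to one meeting if we accept rare false negatives.

**Theorem 3.** Let $p\in[1,2]$, $c>1$ and $d=n^{o(1)}$, and suppose that $(C+1)^2\rho_q+(C-1)^2\rho_u\ge4C$. Then $(\rho_u,\rho_q,0)$ is achieved by a scheme without duplicates, with the complexities of Theorem 2. Each close pair meets with probability $1-o(1)$.

*Proof.* We modify the previous construction. Use only one seed. In each application of Observation 4, use a single uniformly shifted partition, whose side is $L$ times the dimension. It separates a pair at $l_\infty$ distance at most $2$ with probability at most $2/L$. The dimension $d'$ and the size of $\mathcal G$ remain $n^{o(1)}$.

In Step 3, divide by $1+5\gamma$. With probability $1-o(1)$, a close pair now shares all the cubes and has squared distance $\tau\le1-\gamma$ in every block.

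Consider a block with $s=0$ and $q=\Delta L/k=\Theta(L^{1/2})$. Replace its table by a single copy of the basic construction, with $s$ raised to $\ln L$. Keep in $U(x)$ only the point with the smallest value of $h/\varphi_x(w)$.

The set $U(x)$ is empty with probability $e^{-L}$. Otherwise the retained $w$ has density $\varphi_x$, because the points $(w,h/\varphi_x(w))$ form a Poisson process with intensity $\varphi_x(w)\,dw\,dh$. The retained point belongs to $V(y)$ whenever

$$
\ln\frac{\varphi_x(w)}{\varphi_y(w)}\le q-s .
$$

The left side is normal with mean $K\tau$ and variance $2K\tau$, and $K=q+O(\sqrt{q\ln L})$. For $\tau\le1-\gamma$, the inequality fails with probability $e^{-\Omega(\gamma^2q)}=o(1/k)$.

In the reversed blocks, do the same with $U$ and $V$ exchanged. A close pair then meets in all blocks with probability $1-o(1)$.

In every block one side has at most one bucket, so $N\le1$ for all pairs. The bounds on $|U|$ and $|V|$ are unchanged. So is the bound on false positives, since $\Gamma$ is increasing and deleting buckets creates no meetings. ∎

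### 4.2 Neither duplicates nor false negatives

Theorems 2 and 3 cannot be merged when $\rho_q<1$ and $d=\omega(\log n)$.

**Theorem 4.** Let $p\in[1,2]$ and $c>1$. Consider a scheme on $l_p^d$ without false negatives, in which each far pair meets with probability at most $\frac12$. Suppose that $|U(x)|\le S$, $|V(y)|\le Q$ and $N(x,y)\le D$ always hold, where $D$ is a positive integer. Then

$$
D\,\ln\big(1+\sqrt{SQ}\big)\ \ge\ \frac{d}{32\pi c^2}-2 .
$$

For $D=1$, it suffices that the bounds $S$ and $Q$ hold in expectation.

*Proof.* We may assume $d\ge9$, as otherwise the right side is negative. Let $X,Y$ be standard Gaussian vectors with correlation $\alpha$, both multiplied by $\sqrt2\,c\,d^{-1/p}$. Define $F(\alpha)=\mathbb P[N(X,Y)=0]$, where the probability includes the choice of the scheme.

We first extend $F$ to the complex unit disc. Since $N\le D$, inclusion–exclusion over sets $\mathcal B$ of buckets gives

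$$
\mathbf 1[N(X,Y)=0]=\sum_{|\mathcal B|\le D}(-1)^{|\mathcal B|}\,\mathbf 1[\mathcal B\subseteq U(X)]\,\mathbf 1[\mathcal B\subseteq V(Y)] .
$$

By the Hermite expansion, $\mathbb Ef(X)g(Y)$ is a power series in $\alpha$ whose coefficients have absolute sum at most $\|f\|_2\|g\|_2$. By Cauchy–Schwarz, the sets $\mathcal B$ of size $j$ contribute to this sum at most

$$
\sqrt{\mathbb E\binom{|U(X)|}j\cdot\mathbb E\binom{|V(Y)|}j}\le(SQ)^{j/2}.
$$

For $j\le1$ this uses only expectations. So $F$ is holomorphic in the disc, continuous on its closure, and bounded by $\Lambda=(1+\sqrt{SQ})^D$.

The distance $\|X-Y\|_p$ is distributed as $2c\sqrt{1-\alpha}\,\zeta$, where $\zeta=d^{-1/p}\|Z\|_p$ for a standard Gaussian vector $Z$. We have

$$
\frac{\|Z\|_1}d\le\zeta\le\frac{\|Z\|_2}{\sqrt d}.
$$

Chebyshev's inequality gives $\mathbb P[\zeta\ge\frac12]\ge\frac12$, so $F(0)\ge\frac14$. Gaussian concentration gives $\mathbb P[\zeta>2]\le e^{-d/2}$. As there are no false negatives, $0\le F\le e^{-d/2}$ on $[\alpha_0,1]$, where $\alpha_0=1-1/(16c^2)$.

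In the disc slit along $[\alpha_0,1]$, the harmonic measure of the slit seen from $0$ is

$$
\omega=\frac2\pi\arcsin\frac{1-\alpha_0}{1+\alpha_0}\ge\frac1{16\pi c^2}.
$$

The two-constants theorem states that $|F(0)|\le\eta^\omega\Lambda^{1-\omega}$ if $|F|\le\Lambda$ on the disc and $|F|\le\eta$ on the slit (see [21, Chapter 4] for both facts). Hence $\frac14\le e^{-\omega d/2}\Lambda$, and the claim follows by taking logarithms. ∎

For constant $S$, $Q$ and $D$, Theorem 4 forces $c=\Omega(\sqrt d)$, which is what [19] attains for $p\le2$. With polynomially many buckets and no duplicates, it forces $c=\Omega(\sqrt{d/\log n})$.

For $p=2$, the order $d/c^2$ is optimal whenever $c\ge7$ and $D\log_2(2D)\le d/c^2$. This follows from the splitting idea of [22]. Let $\Pi_1,\dots,\Pi_D$ project onto random, mutually orthogonal subspaces of dimension $k=\lceil16e\,d/(Dc^2)\rceil$. They exist because $Dk\le45d/c^2\le d$. Tile each subspace by cubes of diameter $1/\sqrt D$. Store $x$ in the cube containing $\Pi_jx$, for each $j$. Let $y$ inspect all cubes within distance $1/\sqrt D$ of $\Pi_jy$. By a volume comparison there are $2^{O(k)}$ of them for each $j$.

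Then $N\le D$ and $D\ln(SQ)=O(d/c^2)$. A close pair has $\|\Pi_j(x-y)\|_2^2\le1/D$ for some $j$, so it meets. A far pair meets in subspace $j$ only if

$$
\|\Pi_j(x-y)\|_2^2\le\frac4D\le\frac1{4e}\cdot\frac kd\,\|x-y\|_2^2 .
$$

The squared length of a random projection is at most $b<1$ times its mean with probability at most $(eb)^{k/2}$ [11]. Here this is $2^{-k}\le1/(2D)$, so a far pair meets with probability at most $\frac12$.

## 5 Conclusion and Future Work

We have determined the trade-off between memory, query time and duplicates for data-independent hashing in $l_p$, $p\in[1,2]$. Every point of the usual trade-off curve, except its two ends, requires polynomially many duplicates. Removing false negatives changes none of the three exponents. Removing both false negatives and all duplicates makes the cost exponential in $d/c^2$.

Two questions remain. For $p>2$, Theorem 1 still holds, but we have no matching construction. We also do not know the analogue of (1) for buckets that depend on the data.

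## A Proof of Observations 1 and 2

Write $f=e^s\varphi_x$ and $g=e^q\varphi_y$. For $\lambda\in[0,1]$, completing the square gives

$$
f^\lambda g^{1-\lambda}=e^{E(\lambda,\tau)}\varphi_{\lambda x+(1-\lambda)y},\qquad E(\lambda,\tau)=\lambda s+(1-\lambda)q-\lambda(1-\lambda)K\tau .
$$

For $\tau\ge1$, the derivative $\partial_\lambda E$ vanishes at $\lambda_\tau=\frac12+\frac{q-s}{2K\tau}$. This point lies in $[0,1]$ because $|q-s|\le K$. The value there is

$$
E(\lambda_\tau,\tau)=\frac{s+q}2-\frac{\tau(\sqrt s+\sqrt q)^2}4-\frac{(\sqrt s-\sqrt q)^2}{4\tau}.
$$

It equals $0$ for $\tau=1$ and $-\Gamma(s,q)$ for $\tau=C$.

For Observation 1, integrate $\min\{f,g\}\le f^\lambda g^{1-\lambda}$ with $\lambda=\lambda_C$, and put $\beta=\lambda_C(1-\lambda_C)K$.

For Observation 2, note that

$$
J(\tau)=\int_0^\infty\operatorname{vol}\big(\{f>h\}\cap\{g>h\}\big)\,dh .
$$

The two sets are balls, and the volume of their intersection does not grow as the centers move apart. So it suffices to take $\tau=1$.

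With $\lambda=\lambda_1$, the function $f^\lambda g^{1-\lambda}$ is a Gaussian probability density. Under it, $\ln(f/g)$ has mean $\partial_\lambda E(\lambda_1,1)=0$ and variance $2K$. Since $\min\{f,g\}\ge f^\lambda g^{1-\lambda}e^{-|\ln(f/g)|}$, Jensen's inequality gives $J(1)\ge e^{-\sqrt{2K}}$. ∎

## B Proof of Observation 3

For some $a,b\in[-1,1]$ we can write

$$
\nu(x,y)=\frac{(1+ax)(1+by)(1+\alpha xy)}{4(1+z)},\qquad z=\alpha ab .
$$

By continuity, we may assume $0<|a|,|b|,|\alpha|<1$. Summing the reciprocals of $\nu$ gives

$$
v(\nu)=\frac{(1-\alpha^2)(1-a^2)(1-b^2)}{1-z^2}.
$$

The conditional law of $X$ is $\nu(x\mid y)=\frac{1+ax}{1+\alpha ay}\cdot\frac{e^{\sigma xy}}{2\cosh\sigma}$, and symmetrically for $Y$. Hence

$$
\mathcal I(\nu)=\mathbb E\ln\frac{1+aX}{1+\alpha aY}+\mathbb E\ln\frac{1+bY}{1+\alpha bX}.
$$

Let

$$
\psi(t)=(1+t)\ln(1+t)=t+\sum_{j\ge2}\frac{(-t)^j}{j(j-1)} .
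$$

The first expectation, multiplied by $2(1+z)$, equals

$$
\sum_{x=\pm1}(1+\alpha bx)\psi(ax)-\sum_{y=\pm1}(1+by)\psi(\alpha ay)
=\sum_{k\ge1}\frac{1-\alpha^{2k}}k\Big(\frac1{2k-1}-\frac z{2k+1}\Big)a^{2k}.
$$

The second gives the same series with $b^{2k}$ in place of $a^{2k}$. Put $g_k=(1-\alpha^{2k})/(1-\alpha^2)$. We have to show that

$$
\Psi:=\frac{1+z}{1-\alpha^2}\Big(2\mathcal I(\nu)+v(\nu)-(1-\alpha^2)\Big)
$$

is nonnegative. By the formulas above,

$$
\Psi=\sum_{k\ge1}\frac{g_k}k\Big(\frac1{2k-1}-\frac z{2k+1}\Big)\big(a^{2k}+b^{2k}\big)-\frac{a^2+b^2-(1+\alpha^2)a^2b^2}{1-z}.
$$

*Reduction to positive parameters.* The last numerator is nonnegative. So, with $a^2,b^2,\alpha^2$ fixed, replacing $z$ by $|z|$ can only decrease $\Psi$. We may therefore assume $a,b,\alpha\in(0,1)$, and by symmetry $a\ge b$.

Write $\alpha=e^{-t}$. Then $g_k=k\alpha^{k-1}u_k$, where

$$
u_k=\frac{\sinh kt}{k\sinh t}.
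$$

Since $\sinh(x)/x$ is increasing for $x>0$, we have $1=u_1\le u_2\le\cdots$.

*Reduction to $a=b$.* Fix $w=ab$, so that $z=\alpha w$. Write $a^2=we^\theta$ and $b^2=we^{-\theta}$ with $\theta\ge0$. Then

$$
\partial_\theta\big(a^{2k}+b^{2k}\big)=2kw^k\sinh k\theta\ge2k^2w^k\sinh\theta,
$$

with equality for $k=1$. The coefficient of $a^{2k}+b^{2k}$ in the series for $\Psi$ is positive. Hence, for $\theta>0$,

$$
\frac{\partial_\theta\Psi}{2w\sinh\theta}
\ge\sum_{k\ge1}k^2u_k\Big(\frac1{2k-1}-\frac z{2k+1}\Big)z^{k-1}-\frac1{1-z}
=\sum_{j\ge1}\Big(\frac{(j+1)^2u_{j+1}-j^2u_j}{2j+1}-1\Big)z^j .
$$

Every coefficient on the right is nonnegative, because $u_{j+1}\ge u_j\ge1$. So $\Psi$ is smallest at $\theta=0$.

*The case $a=b$.* Now $a^2=b^2=w$, and

$$
\frac\Psi{2w}=\sum_{k\ge1}u_k\Big(\frac1{2k-1}-\frac z{2k+1}\Big)z^{k-1}-\frac{1-\frac12(1+\alpha^2)w}{1-z}
=\sum_{j\ge1}\frac{u_{j+1}-u_j}{2j+1}\,z^j+\frac{(1-\alpha)^2w}{2(1-z)} .
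$$

All terms on the right are nonnegative. ∎
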